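\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Vb}{\mathcal{V}_{\beta}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\lb}{\lambda_{\beta}}

\begin{document}
\title{A Short Proof for non-Holonomic Path-Following\\ near a Transverse Loop in $\mathbb{R}^{3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Lin and Yao on guiding vector fields near a loop transverse to a contact distribution in $\mathbb{R}^{3}$. Suppose that the winding weight of their field vanishes nowhere, and that the convergence weight is positive off the loop and at most quadratic in the distance to it. Then every trajectory starting in the tubular neighborhood, off the loop, converges to the loop and travels along it infinitely many times. The proof adds one explicit bounded term to the angle coordinate and differentiates. It also corrects a sign in the original statement, which gives the direction of travel the wrong way round.
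\end{abstract}

\section{Introduction: Following a Transverse Loop in $\mathbb{R}^{3}$}

\subsection{Background and Setting}

A non-holonomic system cannot move in every direction, but it can make progress in a forbidden direction by running through small loops in the allowed ones. Admissible motions can therefore shadow a curve that is not admissible. Optimal ways of doing so are studied in sub-Riemannian motion planning \cite{BG,Jean}, and time-varying feedback laws that stabilize a neighborhood of such a curve are constructed in \cite{GZ}. In path-following by guiding vector fields \cite{KPC,Yao}, one asks for a single autonomous field whose trajectories approach a given curve and keep moving along it. Lin and Yao \cite{LY} constructed such fields for a loop transverse to a Pfaffian constraint $\beta=0$ in $\mathbb{R}^{3}$. Our purpose is to give a simple proof of their main theorem.

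The setting is that of \cite{LY}. Let $\mathcal{B}_{\delta}\subset\mathbb{R}^{2}$ be the closed disk of radius $\delta$, and let $\cU\subset\mathbb{R}^{3}$ be the image of a smooth embedding of $\mathcal{B}_{\delta}\times S^{1}$, with coordinates $(x,y,e^{i\theta})$. Put
\[
\fH=r^{2}=x^{2}+y^{2},\qquad \cP=\{\fH=0\},\qquad \cU_{*}=\cU\setminus\cP .
\]
The loop $\cP$ is the desired path. Gradients, cross products and the volume form $\Omega$ are the standard ones of $\mathbb{R}^{3}$; the coordinates on $\cU$ need not be orthogonal. Throughout, $\beta$ is a smooth $1$-form on $\cU$ with the following properties.

\begin{assumption}\label{assu}
At every point of $\cU$,
\begin{enumerate}
\item $m:=\beta(\partial_{\theta})>0$ (transversality);
\item $\beta\wedge d\beta=\lb\Omega$ with $\lb\neq0$ (complete non-holonomy, or the contact condition).
\end{enumerate}
\end{assumption}

\subsection{The Vector Field $\cX$ and the Problem}

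Let $\Vb$ be the vector field with $\beta=\langle\Vb,\cdot\rangle$. For smooth weight functions $\bar a,\bar b$ on $\cU$, the guiding field of \cite{LY} is
\begin{equation}\label{eq:X}
\cX=\bar a\,\cY+\bar b\,\cZ,\qquad
\cY=\Vb\times\nabla\fH,\qquad
\cZ=\Vb\times(\partial_{\theta}\times\nabla\fH).
\end{equation}
Both $\cY$ and $\cZ$ are orthogonal to $\Vb$, so $\cX$ obeys the constraint for all weights.

\begin{problem}[\cite{LY}]\label{prob}
Choose $\bar a,\bar b$ so that every trajectory $\eta_{t}$ of $\cX$ starting in $\cU_{*}$ converges to the path,
\begin{equation}\label{eq:conv}
\operatorname{dist}(\eta_{t},\cP)\to0\quad\text{as }t\to\infty,
\end{equation}
and circles along it,
\begin{equation}\label{eq:circ}
\int_{0}^{T}d\theta(\dot\eta_{t})\,dt\to+\infty\quad\text{as }T\to\infty.
\end{equation}
\end{problem}

\subsection{A First Look at $\cX$ and the Main Result}

We write $Vf=df(V)$ for the derivative of a function along a vector field. Clearly $\cY\fH=0$. Expanding the double cross product gives $\cZ=\beta(\nabla\fH)\,\partial_{\theta}-m\nabla\fH$, and $\partial_{\theta}\fH=0$. Hence, as observed in \cite{LY},
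\begin{equation}\label{eq:XH}
\cX\fH=-\bar b\,m\,|\nabla\fH|^{2}.
\end{equation}
This will give convergence. Circling is harder, because $d\theta(\cX)$ generally oscillates with amplitude of order $r$, while the net drift along $\cP$ is only of order $r^{2}$.

\begin{thm}[Main result; {\cite[Theorem 1]{LY}} with its sign corrected]\label{thm}
Under Assumption \ref{assu}, let $\bar a,\bar b$ be smooth functions on $\cU$ with
\[
\bar a\lb\neq0\ \text{ on }\cU,\qquad
\bar b>0\ \text{ on }\cU_{*},\qquad
\sup_{\cU_{*}}\frac{\bar b}{\fH}<\infty,
\]
and let $\sigma\in\{1,-1\}$ be the sign of $-\bar a\lb$. Every trajectory $\eta_{t}$ of $\cX$ starting in $\cU_{*}$ exists and stays in $\cU_{*}$ for all $t\geq0$, satisfies \eqref{eq:conv}, and satisfies
\[
\sigma\int_{0}^{T}d\theta(\dot\eta_{t})\,dt\to+\infty\quad\text{as }T\to\infty.
\]
In particular, $(\bar a,\bar b)=(-\lb,\fH)$ solves Problem \ref{prob}, and $(\bar a,\bar b)=(\lb,\fH)$ solves it with the direction of travel reversed.
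\end{thm}

\begin{rem}\label{rem:sign}
Theorem 1 of \cite{LY} assumes $\bar a\lb>0$ and concludes \eqref{eq:conv} and \eqref{eq:circ}. Theorem \ref{thm} covers these weights. Their trajectories do converge and circle forever, but the limit in \eqref{eq:circ} is $-\infty$. So the printed statement is false in this one respect, and the limit $+\infty$ requires $\bar a\lb<0$. Appendix A confirms the sign on an explicit example. We take the condition on $\bar a\lb$ to hold on all of $\cU$, as the proof in \cite[\S5.3]{LY} does. The same example shows that imposing it only on $\cU_{*}$ is not enough.
\end{rem}

The only earlier proof we know is the one in \cite[\S\S4--5]{LY}. It projects trajectories to $\cP$ by parallel transport along radii, rescales time so that the flow preserves the radial sheets, and extends the rescaled flow to $\cP$. It then solves a variational equation along a family of trajectories, obtains uniform short-time estimates, and adds them up. Our proof needs none of these steps. The explicit function \eqref{eq:angle} below reduces the theorem to a pointwise inequality.

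Two ideas are retained from \cite{LY}: progress is measured by a better angle than $\theta$, and this angle is compared with $\ln\fH$. The remaining ingredient is classical in spirit. In suitable coordinates along a transverse curve, an admissible motion advances at a rate proportional, to leading order, to the rate at which it sweeps out area; see \cite[\S II-C and \S III-B]{BG}. Our correction of $\theta$ is of the kind used to construct privileged coordinates \cite{Bel,Jean} and Heisenberg coordinates \cite{BeGr,Ponge}. No result from these works is used in the proof.

\section{Preparation and Layout}\label{sec:prep}

\subsection{Prerequisites}

A function or vector field is $O(r^{k})$ if its size is at most a constant times $r^{k}$ on $\cU$. By compactness, every smooth one is $O(1)$. Since $\nabla\fH=2x\nabla x+2y\nabla y$, the fields $\nabla\fH$, $\cY$ and $\cZ$ are $O(r)$, and $\nabla\fH\neq0$ on $\cU_{*}$. Although $\theta$ is defined only modulo $2\pi$, its derivative $V\theta=d\theta(V)$ along a smooth field $V$ is a smooth real function on $\cU$.

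\subsubsection*{Horizontal Lifts}

Write $(z_{1},z_{2})=(x,y)$. The fields
\[
E_{i}=\partial_{z_{i}}-\frac{\beta(\partial_{z_{i}})}{m}\,\partial_{\theta},\qquad i=1,2,
\]
form a frame of $\ker\beta$ with $E_{i}z_{j}=\delta_{ij}$. Their bracket annihilates $x$ and $y$, so
\[
[E_{1},E_{2}]=\kappa\,\partial_{\theta}
\]
for a smooth function $\kappa$ on $\cU$.

\subsubsection*{Two Identities for Top Forms}

On the frame $(\partial_{\theta},E_{1},E_{2})$, the form $\beta\wedge dx\wedge dy$ takes the value $m$, and $\beta\wedge d\beta$ takes the value $m\,d\beta(E_{1},E_{2})=-m\,\beta([E_{1},E_{2}])=-m^{2}\kappa$. Therefore
\begin{equation}\label{eq:kappa}
\kappa\,\beta\wedge dx\wedge dy=-\frac{\lb}{m}\,\Omega .
\end{equation}
Also, the scalar triple product is a determinant, so for every $1$-form $\alpha$,
\begin{equation}\label{eq:triple}
\alpha(\cY)\,\Omega=\beta\wedge d\fH\wedge\alpha .
\end{equation}

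\subsection{Layout}

Section \ref{sec:angle} defines the corrected angle and computes its derivative along $\cY$. Section \ref{sec:proof} deduces Theorem \ref{thm}. The appendices examine the hypotheses and are not needed for the proof.

\section{Structure of $(\cU,\ker\beta)$: a Corrected Angle}\label{sec:angle}

\begin{defn}
The \emph{corrected angle} is
\begin{equation}\label{eq:angle}
\vartheta=\theta-\sum_{i}z_{i}\,E_{i}\theta+\frac12\sum_{i,j}z_{i}z_{j}\,E_{i}E_{j}\theta .
\end{equation}
\end{defn}

The difference $\vartheta-\theta$ is a single-valued smooth function on $\cU$, so it is bounded. To motivate the formula, imagine moving horizontally from a point of $\cU$ to $\cP$ above a radius of the disk. Then \eqref{eq:angle} is the second-order Taylor approximation to the value of $\theta$ on arrival.

\begin{lem}\label{lem}
$\displaystyle \cY\vartheta=-\frac{\lb}{m}\,\fH+O(r^{3})$.
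\end{lem}

\begin{proof}
Apply $E_{k}$ to \eqref{eq:angle}. By the product rule and $E_{k}z_{i}=\delta_{ki}$,
\begin{align*}
E_{k}\vartheta
&=E_{k}\theta-E_{k}\theta-\sum_{i}z_{i}\,E_{k}E_{i}\theta
+\frac12\sum_{i}z_{i}\,(E_{k}E_{i}\theta+E_{i}E_{k}\theta)+O(r^{2})\\
&=\frac12\sum_{i}z_{i}\,[E_{i},E_{k}]\theta+O(r^{2}).
\end{align*}
The main term is $-\kappa y/2$ for $k=1$ and $\kappa x/2$ for $k=2$. In both cases it equals $\frac{\kappa}{2}\alpha(E_{k})$, where $\alpha=x\,dy-y\,dx$. Since $\cY=(\cY x)E_{1}+(\cY y)E_{2}$ has coefficients $O(r)$,
\[
\cY\vartheta=\frac{\kappa}{2}\,\alpha(\cY)+O(r^{3}).
\]
Finally, $d\fH\wedge\alpha=2\fH\,dx\wedge dy$, so \eqref{eq:triple} and \eqref{eq:kappa} give
\[
\frac{\kappa}{2}\,\alpha(\cY)\,\Omega=\fH\,\kappa\,\beta\wedge dx\wedge dy=-\frac{\lb}{m}\,\fH\,\Omega .\qedhere
\]
\end{proof}

\section{Path-Following: Proof for Theorem \ref{thm}}\label{sec:proof}

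\subsubsection*{Convergence}

By \eqref{eq:XH}, $\cX\fH<0$ on $\cU_{*}$. In particular $\cX$ points inward along the boundary of the compact set $\cU$, so $\eta_{t}$ exists for all $t\geq0$. It never reaches $\cP$, which consists of zeros of $\cX$. On each compact shell $\{\varepsilon\leq r\leq\delta\}$ with $\varepsilon>0$, the function $\cX\fH$ has a negative maximum, so $\eta_{t}$ leaves the shell in finite time and does not return. Thus $\fH(\eta_{t})\to0$, which gives \eqref{eq:conv}.

\subsubsection*{Circling}

Since $\bar b=O(r^{2})$, we have $\bar b\,\cZ=O(r^{3})$. Lemma \ref{lem} and \eqref{eq:XH} then give, on $\cU_{*}$,
\begin{equation}\label{eq:rates}
\sigma\,\cX\vartheta=\frac{|\bar a\lb|}{m}\,r^{2}+O(r^{3}),
\qquad
\cX\ln\fH=-\bar b\,m\,\frac{|\nabla\fH|^{2}}{r^{2}}=O(r^{2}).
\end{equation}
The function $|\bar a\lb|/m$ has a positive minimum on $\cU$. Hence, for a small constant $c>0$,
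\[
\cX\big(\sigma\vartheta+c\ln\fH\big)\geq0\qquad\text{wherever $r>0$ is small enough.}
\]
Lift $\theta$, and with it $\vartheta$, to a continuous real function of $t$ along $\eta_{t}$. Since $\fH(\eta_{t})\to0$, the quantity $\sigma\vartheta+c\ln\fH$ is eventually nondecreasing, while its second term tends to $-\infty$. So $\sigma\vartheta\to+\infty$. As $\vartheta-\theta$ is bounded, $\sigma\theta\to+\infty$ as well. This proves Theorem \ref{thm}.\qed

\section*{Appendices}

\subsection*{A. An Example for the Conditions on $\bar a$}

Take cylindrical coordinates $(\varrho,\theta,x_{3})$ on $\mathbb{R}^{3}$, and put $x=x_{3}$, $y=\varrho-1$ and $\delta=\frac12$. Then $\cP$ is the unit circle, and $(\partial_{x},\partial_{y},\varrho^{-1}\partial_{\theta})$ is a positively oriented orthonormal frame on $\cU$. For
\[
\beta=d\theta+x\,dy-y\,dx
\]
we have $m=1$ and $\lb=2/\varrho\in[\frac43,4]$. In this frame,
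\[
\Vb=(-y,\,x,\,1/\varrho),\quad
\nabla\fH=(2x,\,2y,\,0),\quad
\cY=(-2y/\varrho,\,2x/\varrho,\,-2\fH),\quad
\cZ=-\nabla\fH .
\]
With $\bar b=\fH$, trajectories in $\cU_{*}$ therefore satisfy exactly
\[
\dot\theta=-\bar a\lb\fH,\qquad \dot\fH=-4\fH^{2},\qquad\text{so that}\qquad
\fH(\eta_{t})=\frac{1}{4t+1/\fH(\eta_{0})}.
\]
For $\bar a=\lb$, the choice proposed in \cite{LY}, we get $\dot\theta=-\lb^{2}\fH$ and $\theta\to-\infty$. For $\bar a=\pm\lb\fH$, which vanishes only on $\cP$, the speed $|\dot\theta|=\lb^{2}\fH^{2}$ is integrable and there is no circling. This verifies both claims made about the example in Remark \ref{rem:sign}.

The sign is lost in \cite[\S5.3]{LY}. In the notation there, $d\beta(\cX,\bar\partial_{r})>0$ is inferred from $\bar a\lambda\,d\beta(\bar\partial_{x},\bar\partial_{y})>0$, although $d\beta(\bar\partial_{\phi},\bar\partial_{r})=-r^{2}d\beta(\bar\partial_{x},\bar\partial_{y})$. The existence theorem in \cite[\S4.5]{LY} has the correct sign.

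\subsection*{B. Necessity of the Bound on $\bar b/\fH$}

\begin{prop}\label{prop}
Under Assumption \ref{assu}, let $\bar a,\bar b$ be smooth on $\cU$, with $\bar b>0$ on $\cU_{*}$ and $\sup_{\cU_{*}}\bar b/\fH=\infty$. Then $\int_{0}^{T}d\theta(\dot\eta_{t})\,dt$ is bounded for $T\geq0$ along each trajectory of $\cX$ in $\cU_{*}$.
\end{prop}

\begin{proof}
The convergence argument of Section \ref{sec:proof} uses only $\bar b>0$ on $\cU_{*}$, so each trajectory exists for $t\geq0$ and $r$ decreases along it. If the nonnegative function $\bar b$ vanished on all of $\cP$, so would $d\bar b$, and Taylor's theorem would give $\bar b=O(r^{2})$. Hence $\bar b>0$ on a block $Q=\mathcal{B}_{\delta}\times I$, where $I\subset S^{1}$ is a closed arc of length $\ell\in(0,2\pi)$.

Since $\nabla x$ and $\nabla y$ are independent on the compact set $\cU$, the ratio $|\nabla\fH|/r$ has a positive lower bound. By \eqref{eq:XH} and $\cX=O(r)$, there are constants $c_{1},c_{2}>0$ with $\cX r\leq-c_{1}r$ and $|\cX\theta|\leq c_{2}r$ on $Q\setminus\cP$. Each crossing of $Q$ from one end to the other therefore lowers $r$ by at least $\ell c_{1}/c_{2}$. Only finitely many crossings can occur, so the lifted angle $\theta$ is bounded.
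\end{proof}

Thus, under Assumption \ref{assu} and for smooth weights with $\bar a\neq0$ on $\cU$ and $\bar b>0$ on $\cU_{*}$, the field \eqref{eq:X} solves Problem \ref{prob} if and only if $\bar a\lb<0$ and $\sup_{\cU_{*}}\bar b/\fH<\infty$.

\end{document}
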